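\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\LL{\mathcal{L}}
\def\KK{\mathcal{K}}
\def\GG{\mathcal{G}}
\def\leq{\leqslant}
\def\geq{\geqslant}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{exm}{Example}[section]
\numberwithin{equation}{section}

\begin{document}
\title{Sharp limits of the reference-state iteration for zero-sum stochastic games with the risk-sensitive average criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} Chen, Guo, Guo and Zhang compute $\varepsilon$-saddle points of finite irreducible risk-sensitive average games by an iteration anchored at a reference state. They require $x:=\theta|E|M_c$ to be smaller than $y:=-\ln(1-\gamma)$, where $\theta$ is the risk parameter, $|E|$ the number of states, $M_c$ the range of the cost and $\gamma$ the irreducibility coefficient. We show that the iteration is valid for every $\theta>0$, and that its worst-case length has a sharp transition at four times their threshold. Fix $\kappa=x/y$ and let $y$ and $|E|$ tend to infinity. If $\kappa<4$, logarithmically many sweeps of $|E|$ iterations suffice. If $\kappa>4$, the worst-case number of sweeps is $e^{(\kappa-2\sqrt{\kappa}+o(1))y}$, up to a logarithmic factor, as $\varepsilon/M_c\to0$. If instead $\theta$, $M_c$, $\gamma<1$ and $\varepsilon<M_c$ are fixed and $|E|\to\infty$, then $e^{(1-o(1))x}$ iterations can be necessary and $e^{(\min\{2,1/\gamma\}+o(1))x}$ suffice. For $\gamma<1/2$ and the worst reference state, the exponent $2$ is approached as $\varepsilon\to0$. The lower bounds concern this iteration, not arbitrary algorithms.

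\medskip
\noindent{\bf Key words:} Risk-sensitive average criterion; stochastic game; irreducibility coefficient; $\varepsilon$-saddle point; lower bound.

\section{Introduction}

Risk-sensitive stochastic games combine the model of Shapley \cite{S53} with the exponential utility used by Howard and Matheson \cite{HM72}. This paper is about the zero-sum case with finitely many states and actions and the long-run average criterion.

The existence theory for this criterion is due to Basu and Ghosh \cite{BG14}, B\"auerle and Rieder \cite{BR17}, and Cavazos-Cadena and Hern\'andez-Hern\'andez \cite{CH19}, among others. Chen, Guo, Guo and Zhang \cite{CGGZ} turned to computation. They introduced the irreducibility coefficient $\gamma$, the least probability of reaching a given state within $|E|$ steps, and approximated the value for every risk parameter $\theta>0$. To obtain $\varepsilon$-saddle points, they iterate the Shapley operator while holding one reference coordinate fixed. Their Theorem 4.1 justifies this iteration under the condition
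\begin{equation}\label{small}
\theta|E|M_c<-\ln(1-\gamma),
\end{equation}
where $M_c$ is the range of the cost function.

Several related iterations have been analysed. Chatterjee and Ibsen-Jensen \cite{CI14} and Allamigeon et al.\ \cite{AGKS} bounded the length of value iteration for mean-payoff games and, in the latter work, for entropy games. Akian et al.\ \cite{AGNT} obtained geometric rates for a damped relative value iteration, with constants exponential in an irreducibility index. The work closest to ours, apart from \cite{CGGZ}, is that of Anugu, Pang and Sassone \cite{APS}, which builds on Bertsekas \cite{B98}. For irreducible risk-sensitive problems with one player, they proved geometric convergence of a reference-state iteration that also updates the estimate of the value, without a smallness condition on $\theta$. By quite different methods, Asadi et al.\ \cite{ACIT} approximate the values of risk-neutral concurrent games in polynomial time.

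These works leave open whether (\ref{small}) marks a real change in the behaviour of the iteration, and how many steps are needed beyond it. We answer both questions in terms of $x=\theta|E|M_c$ and $y=-\ln(1-\gamma)$, so that (\ref{small}) reads $x<y$.

First, we bound the distance between the value and the mean of the one-stage values (see Proposition \ref{prop-gap} and Corollary \ref{cor-value}). The proof uses the fact that the horizon in the definition of $\gamma$ equals the number of states, so that a play of $|E|$ steps repeats few states when $\gamma$ is close to one. Second, we give explicit numbers of iterations that suffice for every $\theta>0$ (see Theorem \ref{thm-upper}). In particular, the convergence factor $e^{x-y}$ of \cite{CGGZ} can be replaced by $81(1+x)e^{x/4+x/|E|-y}$. Third, we show by an example that the constant $4$ is optimal as $y,|E|\to\infty$ with $x/y$ fixed, and that beyond it the exact exponent at small accuracy is $x-2\sqrt{xy}$ (see Theorem \ref{thm-four}). In this example the output policy loses a fixed fraction of $M_c$ for exponentially many steps, even when the exact value is supplied and the reference state is chosen by the rule of \cite{CGGZ}. Finally, for fixed $\theta M_c$ and $\gamma$, a second example shows that the exponent of our general bound $e^{2x}$ is optimal when $\gamma<1/2$, the reference state is arbitrary and $\varepsilon\to0$. It is not optimal when $\gamma>1/2$ (see Theorem \ref{thm-two}). For fixed $\gamma\geq1/2$ we locate the exponent only between $x$ and $x/\gamma$.

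Section 2 recalls the model and the iteration. Section 3 contains the estimate of the value, and Section 4 the upper bounds on the number of iterations. The two examples and the resulting sharp statements are in Section 5.

\section{The game model}

We use the model of \cite{CGGZ}. It consists of a risk parameter $\theta>0$, a finite state space $E$ with $n:=|E|\geq2$, finite action sets $A(i)$ and $B(i)$, a transition function $P(j|i,a,b)$ and a cost function $c(i,a,b)$. Policies $\pi$ of player 1 and $\sigma$ of player 2 may be randomized and history-dependent. Player 1 minimizes and player 2 maximizes
\[
J(i,\pi,\sigma):=\limsup_{t\to\infty}\frac1{\theta t}\ln\EE_i^{\pi,\sigma}\Big[e^{\theta\sum_{k=0}^{t-1}c(X_k,A_k,B_k)}\Big].
\]
A policy pair is an $\varepsilon$-saddle point if each of its policies guarantees the value up to $\varepsilon$ from every initial state. With $\tau_j:=\inf\{t\geq1: X_t=j\}$, the irreducibility coefficient is
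\[
\min_{i,j\in E}\ \inf_{\pi,\sigma}\ \PP_i^{\pi,\sigma}(\tau_j\leq n).
\]
It is positive exactly when every deterministic stationary pair induces an irreducible chain \cite[Proposition 3.2]{CGGZ}.

For a function $h\geq0$ on $E$, write $P^{a,b}h(i):=\sum_jP(j|i,a,b)h(j)$. Let $\LL h(i)$ be the value of the matrix game with entries $e^{\theta c(i,a,b)}P^{a,b}h(i)$. The operator $\LL$ is monotone and positively homogeneous. A \emph{mini-max selector} of $h$ is a stationary pair that prescribes optimal strategies of this matrix game at every state. We use the following two facts.

\begin{lem}[{\cite[Propositions 3.1 and 4.1]{CGGZ}}]\label{lem-known}
Suppose that the irreducibility coefficient is positive.
\begin{itemize}
\item[\rm(a)] The game has a value $\rho^*$ independent of the initial state, and $\LL h^*=e^{\theta\rho^*}h^*$ for some strictly positive function $h^*$.
\item[\rm(b)] If $h\leq h^*\leq e^{\theta\varepsilon}h$, then every mini-max selector of $h$ is an $\varepsilon$-saddle point.
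\end{itemize}
\end{lem}

Fix a reference state $i_*$ and scale $h^*$ so that $h^*(i_*)=1$. For $\rho\geq\rho^*$, define
\begin{equation}\label{U}
U_0^\rho:={\bf 1}_{\{i_*\}},\qquad U_{t+1}^\rho(i_*):=1,\qquad U_{t+1}^\rho(i):=e^{-\theta\rho}\LL U_t^\rho(i)\quad(i\neq i_*).
\end{equation}
Monotonicity and homogeneity give, by induction on $t$,
\begin{equation}\label{U-basic}
U_t^\rho\leq U_{t+1}^\rho,\qquad e^{-\theta(\rho-\rho^*)t}U_t^{\rho^*}\leq U_t^\rho\leq U_t^{\rho^*}\leq h^*.
\end{equation}
Algorithm \ref{algo} is the procedure of \cite[Section 4]{CGGZ}, with the number of iterations as an input. The reference state is arbitrary in \cite[Theorem 4.1]{CGGZ}, while \cite[Algorithm 2]{CGGZ} takes
\begin{equation}\label{rule}
i_*\in\mathop{\rm arg\,min}_{j\in E}\ \max_{i\in E}\ \sup_{\pi,\sigma}\PP_i^{\pi,\sigma}(\tau_j>n).
\end{equation}

\begin{algorithm}[ht]
\caption{(The reference-state iteration of \cite{CGGZ}.)}\label{algo}
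\begin{algorithmic}
\STATE {\bf Input:} A game, a state $i_*$, an accuracy $\varepsilon>0$ and an integer $N\geq1$.
\STATE {\bf Step 1:} Obtain any $\rho\in[\rho^*,\rho^*+\varepsilon/(2N)]$, for instance from \cite[Algorithm 1]{CGGZ}.
\STATE {\bf Step 2:} Compute $U_N^\rho$ by (\ref{U}).
\STATE {\bf Output:} Any mini-max selector of $U_N^\rho$.
\end{algorithmic}
\end{algorithm}

If $M_c:=\max c-\min c>0$, we may replace $c$, $\theta$, $\varepsilon$ by $(c-\min c)/M_c$, $\theta M_c$, $\varepsilon/M_c$. This changes neither the possible outputs nor the $\varepsilon$-saddle points. We therefore work with costs in $[0,1]$, so that $0\leq\rho^*\leq1$.

\begin{defn}
For $\gamma\in(0,1)$, let $\GG(n,\theta,\gamma)$ be the class of games with $n$ states, risk parameter $\theta$, costs in $[0,1]$ and irreducibility coefficient at least $\gamma$.
\begin{itemize}
\item[\rm(a)] Given a game, $i_*$ and $\varepsilon$, an integer $N\geq1$ is \emph{sufficient} if every possible output of Algorithm \ref{algo} is an $\varepsilon$-saddle point.
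\item[\rm(b)] $N^*=N^*(n,\theta,\gamma,\varepsilon)$ is the least integer that is sufficient for all games in $\GG(n,\theta,\gamma)$ and all reference states.
\end{itemize}
\end{defn}

Throughout the paper,
\[
x:=\theta n,\qquad \delta:=1-\gamma,\qquad y:=-\ln\delta,\qquad \Lambda:=\ln\Big(1+\frac2{\theta\varepsilon}\Big),
\]
and $\bar v:=n^{-1}\sum_{i\in E}v(i)$ for a function $v$ on $E$. In Sections 3 and 4 we fix a game in $\GG(n,\theta,\gamma)$.

\section{On the value and the one-stage values}

This section compares $\rho^*$ with an unweighted mean of one-stage values. We begin with two consequences of the definition of $\gamma$.

\begin{lem}\label{lem-hit}
The following hold under any policy pair and any initial state.
\begin{itemize}
\item[\rm(a)] Given the history up to $X_t$, a state $j$ is absent from $X_{t+1},\dots,X_{t+n}$ with probability at most $\delta$. Hence $\PP(\tau_j>kn)\leq\delta^k$ for integers $k\geq0$, and $\EE\tau_j\leq n/\gamma$.
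\item[\rm(b)] If $v\geq0$, then $\liminf_{t\to\infty}t^{-1}\EE\sum_{k<t}v(X_k)\geq\gamma\bar v$.
\end{itemize}
\end{lem}
\begin{proof}
The continuation of a policy pair after a history is again a policy pair, which gives (a). By (a), $\EE\sum_{k=t+1}^{t+n}v(X_k)\geq\gamma\sum_jv(j)$ for every $t$, which gives (b).
\end{proof}

The next proposition is the source of the constant $4$. Set
\begin{equation}\label{Gamma}
\Gamma:=\max\Big\{1,\ x-2\sqrt{x\,(y-\theta-\ln(8x))^+}\Big\}.
\end{equation}
If $x=\kappa y$ with $\kappa>0$ fixed, and $n,y\to\infty$, then $\theta=\kappa y/n=o(y)$, and so
\begin{equation}\label{Gamma-lim}
\Gamma/y\to(\kappa-2\sqrt\kappa)^+.
\end{equation}

\begin{prop}\label{prop-gap}
Let $v:E\to[0,1]$ satisfy $e^{\theta\rho^*}h^*(i)\leq e^{\theta v(i)}\max_{a,b}P^{a,b}h^*(i)$ for all $i\in E$, and put $\Delta:=x(\rho^*-\bar v)^+$. Then
\begin{equation}\label{key}
1-e^{-\Delta}\leq5\delta x\exp\Big(\theta+\frac{(x-\Delta)^2}{4x}\Big).
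\end{equation}
Consequently, $1-e^{-\Delta}\leq5\delta xe^{\theta+x/4}$ and $\Delta\leq\Gamma$.
\end{prop}
\begin{proof}
We have $0\leq\Delta\leq x$, and we may assume $\Delta>0$.

{\bf Step 1:} We construct a submartingale. Put $u(i):=\max_{a,b}P^{a,b}h^*(i)>0$, and let the players use a deterministic stationary pair attaining these maxima. By hypothesis,
\[
u(i)=\EE_ih^*(X_1)\leq\EE_i\big[e^{\theta(v(X_1)-\rho^*)}u(X_1)\big].
\]
Thus $e^{S_t}u(X_t)$ is a submartingale, where $S_t:=\theta\sum_{k=1}^t(v(X_k)-\rho^*)$. Start the chain at a maximizer of $u$. Optional stopping gives
\begin{equation}\label{os}
1\leq\EE e^{S_T}\quad\text{for every bounded stopping time }T.
\end{equation}

{\bf Step 2:} We stop when too many states have been repeated. Let $R_t:=t-|\{X_1,\dots,X_t\}|$. This process has increments $0$ or $1$. Since $R_n$ is the number of states absent from $X_1,\dots,X_n$, we have $\EE R_n\leq\delta n$. Let $T$ be the minimum of $n$ and the first time at which $\theta R_t\geq1$. Then $\theta R_T\leq1+\theta$.

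Put $\alpha:=T/n$, and enlarge $\{X_1,\dots,X_T\}$ to a set $C$ of exactly $T$ states. Since $0\leq v\leq1$,
\[
\sum_{k=1}^T(v(X_k)-\bar v)\leq R_T+\sum_{j\in C}(v(j)-\bar v)=R_T+(1-\alpha)\sum_{j\in C}v(j)-\alpha\sum_{j\notin C}v(j)\leq R_T+n\alpha(1-\alpha).
\]
Therefore
\begin{equation}\label{ST}
S_T\leq\theta R_T+x\alpha(1-\alpha)-\alpha\Delta.
\end{equation}

{\bf Step 3:} We take expectations. On $\{\theta R_n<1\}$ we have $\alpha=1$, and (\ref{ST}) gives $e^{S_T}\leq e^{-\Delta}(1+2\theta R_n)$. The complementary event has probability at most $\delta x$ by Markov's inequality. On it, maximizing (\ref{ST}) over $\alpha$ gives $S_T\leq1+\theta+(x-\Delta)^2/(4x)$. Hence (\ref{os}) yields
\[
1\leq e^{-\Delta}+2\delta x+\delta x\exp\Big(1+\theta+\frac{(x-\Delta)^2}{4x}\Big),
\]
and (\ref{key}) follows because $2+e<5$. The first consequence holds since $(x-\Delta)^2\leq x^2$. If $\Delta\geq1$, then $1-e^{-\Delta}\geq5/8$, so (\ref{key}) gives $(x-\Delta)^2\geq4x(y-\theta-\ln(8x))$. Thus $\Delta\leq\Gamma$.
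\end{proof}

\begin{cor}\label{cor-value}
Let $v:=\theta^{-1}\ln\LL{\bf 1}$ be the value function of the one-stage game. Then
\[
-\delta\leq\rho^*-\bar v\leq\Gamma/x.
\]
\end{cor}
\begin{proof}
The number $\LL h^*(i)$ lies between $e^{\theta v(i)}\min_{a,b}P^{a,b}h^*(i)$ and $e^{\theta v(i)}\max_{a,b}P^{a,b}h^*(i)$. The upper bound thus follows from Proposition \ref{prop-gap}. Under a deterministic stationary pair attaining the minima, $e^{\theta\rho^*t}h^*(i)\geq\EE_i[e^{\theta\sum_{k<t}v(X_k)}h^*(X_t)]$ for all $t$. Jensen's inequality and Lemma \ref{lem-hit}(b) then give $\rho^*\geq\gamma\bar v\geq\bar v-\delta$.
\end{proof}

In the limit (\ref{Gamma-lim}), the error $\Gamma/x$ tends to $(1-2/\sqrt\kappa)^+$. So for $\kappa\leq4$, a single evaluation of $\LL$ determines the value up to $o(1)$. Remark \ref{rem-one}(c) shows that the limiting error is attained for $\kappa>4$.

\section{On the number of iterations for $\varepsilon$-saddle points}

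We shall bound the speed of (\ref{U}) through the weight of a round trip between two states. The following lemma controls the duration of such a trip.

\begin{lem}\label{lem-trip}
Let $\gamma\geq1/2$ and $i\neq j$. Let $T_1$ be the hitting time of $j$ from $i$ under some policy pair, and $T_2$ the hitting time of $i$ from $j$ under a possibly different pair. Then
\[
\EE T_1+\EE T_2\leq n\Big(\frac1\gamma+\frac2y\Big),\qquad \EE e^{-\theta T_1}\,\EE e^{-\theta T_2}\geq\Big(1+\frac xy\Big)^{-2}e^{-x/\gamma}.
\]
\end{lem}
\begin{proof}
In a finite Markov decision problem that terminates almost surely under every policy, some deterministic stationary policy minimizes the expected total cost \cite{BT91}. Apply this to a single controller who chooses $(a,b)$, treating discounting as termination. Then the suprema of $\EE T_l$ and the infima of $\EE e^{-\theta T_l}$ are attained by deterministic stationary pairs. We may thus assume that both pairs are of this type.

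Write $T_l=Y_l+Z_l$, where $Y_l$ is the last time before $T_l$ at which the chain is in its initial state. The variables $Y_1$ and $Z_1$ are independent, because
\[
\PP(Y_1=t,Z_1=t')=\PP_i(X_t=i,\tau_j>t)\,\PP_i(\tau_j=t'<\tau_i).
\]
The same holds for $Y_2$ and $Z_2$.

{\bf Step 1:} We bound $Y_l$. The strong Markov property at the first visit to $i$ at a time $\geq t$ gives $\PP(Y_1\geq t+t')\geq\PP(Y_1\geq t)\PP(Y_1\geq t')$. (This is the ``new worse than used'' property of geometric sums; see \cite{Br90}.) Hence, for integers $t\geq0$,
\[
\PP(Y_1\geq t)^n\leq\PP(Y_1\geq nt)\leq\PP(T_1>nt)\leq\delta^t.
\]
So $Y_1$, and likewise $Y_2$, is stochastically dominated by an exponential variable of mean $n/y$. In particular,
\begin{equation}\label{Y}
\EE Y_l\leq n/y,\qquad\EE e^{-\theta Y_l}\geq(1+x/y)^{-1}.
\end{equation}

{\bf Step 2:} We bound $Z_1+Z_2$. Run the two trips in succession, put $T:=T_1+T_2$, and continue arbitrarily after $T$. By Lemma \ref{lem-hit}(a), the expected number of times $t<T$ for which $i$ is absent from $X_{t+1},\dots,X_{t+n}$ is at most $\delta\EE T$. Every $t$ with $Y_1\leq t<T-n$ is such a time. This, and the same argument with the trips in the opposite order, gives
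\[
\EE(Z_1+Z_2+Y_2)-n\leq\delta\EE T,\qquad \EE(Z_1+Z_2+Y_1)-n\leq\delta\EE T.
\]
Adding, we get $2\gamma\EE(Z_1+Z_2)+(1-2\delta)\EE(Y_1+Y_2)\leq2n$. As $\delta\leq1/2$, it follows that $\EE(Z_1+Z_2)\leq n/\gamma$. Both assertions now follow from (\ref{Y}), independence and Jensen's inequality.
\end{proof}

We now give the main result of this section. It does not require (\ref{small}).

\begin{thm}\label{thm-upper}
For any game in $\GG(n,\theta,\gamma)$, any reference state and any $\varepsilon>0$, an integer $N$ is sufficient in each of the following cases.
\begin{itemize}
\item[\rm(a)] $N\geq n\lceil\gamma^{-2}e^{2x}\Lambda\rceil$.
\item[\rm(b)] $\gamma\geq1/2$ and $N\geq n\lceil4(1+x/y)^2e^{x/\gamma}\Lambda\rceil$.
\item[\rm(c)] $\gamma\geq1/2$ and $N\geq n\lceil4e^{(1/\gamma+2/y)\Gamma+56\delta x}\Lambda\rceil$, with $\Gamma$ as in (\ref{Gamma}).
\item[\rm(d)] $\beta:=81\delta(1+x)e^{\theta+x/4}<1$ and $N\geq n\lceil\Lambda/\ln(1/\beta)\rceil$.
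\end{itemize}
\end{thm}
\begin{proof}
{\bf Step 1:} We reduce the problem to round trips. Let $\psi^*$ be the policy of player 2 in a mini-max selector of $h^*$, and define
\[
\KK h(i):=\min_{a\in A(i)}\sum_{b\in B(i)}\psi^*(b|i)e^{\theta c(i,a,b)}P^{a,b}h(i),\qquad v:=\theta^{-1}\ln\KK{\bf 1}.
\]
The operator $\KK$ is monotone, homogeneous and superadditive. Moreover, $\KK\leq\LL$, $\KK h^*=e^{\theta\rho^*}h^*$, $0\leq v\leq1$, and
\begin{equation}\label{sand}
e^{\theta v(i)}\min_{a,b}P^{a,b}h(i)\leq\KK h(i)\leq e^{\theta v(i)}\max_{a,b}P^{a,b}h(i)\qquad(h\geq0).
\end{equation}
In particular, Proposition \ref{prop-gap} applies to this $v$; let $\Delta$ be as defined there.

For $j\in E$, put $w_0^j:={\bf 1}_{\{j\}}$, $w_{t+1}^j(j):=1$ and
\[
w_{t+1}^j(i):=e^{\theta(v(i)-\rho^*)}\min_{a,b}P^{a,b}w_t^j(i)\quad(i\neq j).
\]
The minimizing actions define a Markov pair under which
\begin{equation}\label{w}
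w_n^j(i)=\EE_i\Big[e^{\theta\sum_{t<\tau_j}(v(X_t)-\rho^*)};\ \tau_j\leq n\Big]\quad(i\neq j).
\end{equation}
Let $s:=\min_{i\neq j}w_n^j(i)w_n^i(j)$. By (\ref{sand}) and induction on $t$, we have $h^*\geq h^*(j)w_t^j$. Hence $s\leq1$, and $1=h^*(i_*)\geq h^*(i)w_n^i(i_*)$ for all $i$. Multiplying the last inequality by $w_n^{i_*}(i)$ gives $w_n^{i_*}\geq sh^*$.

We next use a standard argument for monotone concave maps (cf.\ \cite{Du90}). Suppose that $U_k^{\rho^*}\geq rh^*$ with $r\in[0,1]$. By $\LL\geq\KK$, superadditivity and (\ref{sand}), induction on $t$ gives
\[
U_{k+t}^{\rho^*}\geq rh^*+(1-r)w_t^{i_*}.
\]
Thus $U_{k+n}^{\rho^*}\geq(r+(1-r)s)h^*$. Starting from $r=0$, we obtain
\begin{equation}\label{rate}
U_{kn}^{\rho^*}\geq\big(1-(1-s)^k\big)h^*\qquad\forall k\geq0.
\end{equation}
Note that $e^{-\Lambda}\leq1-e^{-\theta\varepsilon/2}$. Therefore, if
\begin{equation}\label{suff}
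N\geq kn\quad\text{and}\quad(1-s)^k\leq e^{-\Lambda},
\end{equation}
then (\ref{U-basic}) and (\ref{rate}) give $e^{-\theta\varepsilon}h^*\leq U_N^\rho\leq h^*$ for every $\rho$ allowed in Algorithm \ref{algo}. By Lemma \ref{lem-known}(b), such an $N$ is sufficient. The second inequality in (\ref{suff}) holds whenever $k\geq\Lambda/s$.

{\bf Step 2:} We prove (a) and (b). Since $v-\rho^*\geq-1$, (\ref{w}) gives $w_n^j(i)\geq\EE_i[e^{-\theta\tau_j};\tau_j\leq n]\geq\gamma e^{-x}$. Hence
\begin{equation}\label{s-crude}
s\geq\gamma^2e^{-2x},
\end{equation}
which proves (a). Conditioning on $\{\tau_j\leq n\}$ cannot decrease the mean of $e^{-\theta\tau_j}$, so we also have $w_n^j(i)\geq\gamma\EE_ie^{-\theta\tau_j}$. For $\gamma\geq1/2$, Lemma \ref{lem-trip} then gives $s\geq\frac14(1+x/y)^{-2}e^{-x/\gamma}$, which proves (b).

{\bf Step 3:} We show that, for $\gamma\geq1/2$,
\begin{equation}\label{s-fine}
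s\geq\gamma^2\exp\big(-(1/\gamma+2/y)\Delta-56\delta x\big).
\end{equation}
Fix $i\neq j$. Starting from $i$, follow the pair in (\ref{w}) until $j$ is reached. Then follow the corresponding pair for $w_n^i(j)$, with its clock restarted, until $i$ is reached. Repeat this cycle forever. The durations $T_1,T_2$ of the first two legs are independent, and each has mean at most $n/\gamma\leq2n$. Put
\[
T:=T_1+T_2,\qquad S:=\sum_{t<T}(v(X_t)-\bar v),\qquad F:=\{T_1\leq n,\ T_2\leq n\}.
\]
Then $\PP(F)\geq\gamma^2$, and Jensen's inequality gives
\begin{equation}\label{jensen}
w_n^j(i)w_n^i(j)\geq\EE\big[e^{\theta S-\Delta T/n};F\big]\geq\gamma^2\exp\big(\theta\,\EE[S|F]-\Delta\,\EE[T|F]/n\big).
\end{equation}
By independence and Lemma \ref{lem-trip}, $\EE[T|F]\leq\EE T\leq n(1/\gamma+2/y)$.

By the renewal-reward theorem, the long-run expected average of $v(X_t)$ equals $\bar v+\EE S/\EE T$. Lemma \ref{lem-hit}(b) therefore gives $\EE S\geq-\delta\EE T\geq-4\delta n$. By Lemma \ref{lem-hit}(a), $\EE[T_1;T_1>n]\leq3\delta n$ and $\EE[T_2;T_1>n]\leq2\delta n$, and the same holds with the indices exchanged. Since $S\leq T$, we get $\EE[S;F^c]\leq10\delta n$. Thus $\EE[S|F]\geq-14\delta n/\gamma^2\geq-56\delta n$, and (\ref{s-fine}) follows from (\ref{jensen}).

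{\bf Step 4:} Part (c) follows from (\ref{s-fine}) and $\Delta\leq\Gamma$. In (d), the condition $\beta<1$ forces $\gamma\geq1/2$, so $1/\gamma+2/y\leq5$. By (\ref{s-fine}) and Proposition \ref{prop-gap},
\[
1-s\leq2\delta+5(1-e^{-\Delta})+56\delta x\leq2\delta+25\delta xe^{\theta+x/4}+56\delta x\leq\beta.
\]
Hence (\ref{suff}) holds with $k=\lceil\Lambda/\ln(1/\beta)\rceil$.
\end{proof}

\begin{rem}
The proof uses that every state is reached quickly. In \cite[Corollary 4.1]{CGGZ}, $\gamma$ is replaced by the least probability $\eta$ of reaching $i_*$ alone within $n$ steps. The threshold in that corollary cannot be raised, as far as the approximation of $h^*$ is concerned. Take two states and no choice of actions, with $c(1)=0$, $c(2)=1$, $P(2|2)=p\in(0,1)$ and $P(2|1)=\omega>0$ small. Then (\ref{rule}) gives $i_*=1$, we have $1-\eta=p^2$, and the condition of the corollary is $pe^\theta<1$. If $pe^\theta>1$, then $1+\omega h^*(2)\geq e^{\theta\rho^*}\geq pe^\theta$. So $h^*(2)\to\infty$ as $\omega\to0$, while $U_N^\rho\leq e^{\theta N}$. This is the known failure of the Doeblin condition at large risk parameters; see \cite{CF99}.
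\end{rem}

\section{Two examples and the sharpness of the bounds}

Value iteration can approach its limit exponentially slowly when a target is hard to reach; see, for example, \cite{HM18}. Slow convergence of the iterates does not by itself make their selectors bad. The following construction uses both players to turn it into a fixed loss.

Let $P_0,P_1$ be stochastic matrices on $E$ whose rows agree outside a set $D$, and let $c_0:E\to\{0,1\}$ equal $1$ on $D$. For $\zeta\in[0,1]$, define a game $G_\zeta$ as follows.
\begin{itemize}
\item Outside $D$, the players have no choice, the cost is $c_0$ and the transition follows $P_0$.
\item In $D$, they choose $a,b\in\{0,1\}$. The transition follows $P_1$ if $a=b=1$, and $P_0$ otherwise. The cost is $1$ if $b=1$, and $1-\zeta$ if $b=0$.
\end{itemize}
Thus player 2 can earn a small bonus $\zeta$ by allowing player 1 to switch to $P_1$. For $l=0,1$, let $W_l(i,j):=e^{\theta c_0(i)}P_l(i,j)$, and let $e^{\theta\rho_l}$ be the spectral radius of $W_l$. In $G_0$, either player can enforce $P_0$ at no cost. Hence $\LL=W_0$ in $G_0$, and its value is $\rho_0$ when it is irreducible.

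\begin{lem}\label{lem-decoy}
Suppose that $G_0\in\GG(n,\theta,\gamma)$ and $0<\varepsilon<\rho_0-\rho_1$. Let $I$ be a finite set of positive integers such that the iterates of $G_0$ satisfy
\begin{equation}\label{decoy}
P_1U_N^\rho(i)>P_0U_N^\rho(i)\qquad\forall i\in D,\ N\in I,\ \rho\in[\rho^*,\rho^*+\varepsilon/(2N)].
\end{equation}
Then, for all small $\zeta>0$, (\ref{decoy}) holds in $G_\zeta$ and no $N\in I$ is sufficient for $G_\zeta$. If $N\in I$ and $N\geq n$, then no possible output of Algorithm \ref{algo} is an $\varepsilon$-saddle point of $G_\zeta$.
\end{lem}
\begin{proof}
The value $\rho^*$ of $G_\zeta$ is $1$-Lipschitz in $\zeta$, and $U_N^\rho$ is continuous in $(\zeta,\rho)$. By compactness, for small $\zeta>0$ the game $G_\zeta$ satisfies both (\ref{decoy}) and $\rho^*-\rho_1>\varepsilon$. In the matrix game of $U_N^\rho$ at $i\in D$, the action $b=1$ then dominates $b=0$. The domination is strict if $N\geq n$, because $U_N^\rho>0$ by (\ref{U-basic}), (\ref{rate}) and (\ref{s-crude}). So $\psi\equiv1$ is the policy of player 2 in some mini-max selector, and in all of them if $N\geq n$. Against $\psi$, the reply $a\equiv1$ gives $J=\rho_1<\rho^*-\varepsilon$, by the Perron--Frobenius theorem.
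\end{proof}

\begin{exm}\label{ex-one}
Let $E=\{1,\dots,n\}$, $i_*=1$ and $p:=\delta/3$. Fix integers $1\leq\ell<m<n$ and put $j_0:=m-\ell+1$. Let $c_0=1$ on the $\ell$ states $j_0,\dots,m$ and $c_0=0$ elsewhere. Both $P_0$ and $P_1$ move along the cycle $1\to2\to\dots\to n\to1$, with two exceptions.
\begin{itemize}
\item At state $1$, the chain stays put with probability $2p$.
\item At state $m$, it jumps back with probability $p$, to $j_0$ under $P_0$ and to $1$ under $P_1$.
\end{itemize}
Thus $D=\{m\}$ is the only state with a choice of actions.
\end{exm}

\begin{prop}\label{prop-one}
In Example \ref{ex-one}, $G_\zeta\in\GG(n,\theta,\gamma)$, and $1$ is the only state satisfying (\ref{rule}). Put
\[
r:=1-\frac{y+\ln3}{\theta\ell},\qquad\varepsilon_1:=r-\max\Big\{\frac{\ell r}m,\frac\ell n\Big\}-\frac{\ln2}{\theta m},\qquad N_1:=\frac{\ell\delta}3e^{\theta r(n-m)}.
\]
If $0<\varepsilon<\varepsilon_1$, then the conclusions of Lemma \ref{lem-decoy} hold with $I=\{N:1\leq N<N_1\}$. In particular, $N^*\geq N_1$.
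\end{prop}
\begin{proof}
From any state and under any policies, the next $n$ steps go once round the cycle with probability $(1-p)(1-2p)\geq\gamma$. State $1$ can be missed for $n$ steps only if the chain jumps at its first visit to $m$, which has probability at most $p$. Starting from $j\neq1$, we have $\tau_j>n$ if the chain does not jump at its first visit to $m$ and stays put at its first visit to $1$. This has probability $2p(1-p)>p$. The first sentence of the proposition follows.

The loop $j_0\to\dots\to m\to j_0$ has $W_0$-weight $pe^{\theta\ell}=e^{\theta\ell r}$, so $\rho_0\geq r$. The eigenvector equations for $\lambda:=e^{\theta\rho_1}\geq1$ give
\[
1=2p\lambda^{-1}+(1-2p)e^{\theta\ell}\big(p\lambda^{-m}+(1-p)\lambda^{-n}\big).
\]
Hence $e^{\theta\ell r}\lambda^{-m}+e^{\theta\ell}\lambda^{-n}\geq1$, and one of the two terms is at least $1/2$. It follows that $\rho_0-\rho_1\geq\varepsilon_1$.

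Consider the iterates of $G_0$ for any $\rho\geq\rho_0$. We have $U_t^\rho(m+1)\leq e^{-\theta r(n-m)}$ for all $t$, and $U_t^\rho(j_0)=0$ for $t<\ell$. Since $pe^{\theta\ell(1-\rho)}\leq1$,
\[
U_{t+\ell}^\rho(j_0)=e^{\theta\ell(1-\rho)}\big(pU_t^\rho(j_0)+(1-p)U_t^\rho(m+1)\big)\leq U_t^\rho(j_0)+p^{-1}e^{-\theta r(n-m)}.
\]
Thus $U_N^\rho(j_0)\leq N/N_1<1$ for $N\in I$. This is (\ref{decoy}), because $P_1U_N^\rho(m)-P_0U_N^\rho(m)=p(1-U_N^\rho(j_0))$.
\end{proof}

Together with Theorem \ref{thm-upper}, this locates the transition. In the next statement, condition (\ref{small}) corresponds to $\kappa<1$.

\begin{thm}\label{thm-four}
Fix $\kappa>0$ and $\xi>0$, and let $\theta=\kappa y/n$. There are constants $C$ and $\varepsilon_0>0$, depending only on $\kappa$ and $\xi$, such that the following hold whenever $n,y\geq C$.
\begin{itemize}
\item[\rm(a)] If $\kappa<4$, then $N^*\leq n\lceil\Lambda\rceil$ for all $\varepsilon>0$.
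\item[\rm(b)] If $\kappa\geq4$, then $N^*\leq n\lceil e^{(\kappa-2\sqrt\kappa+\xi)y}\Lambda\rceil$ for all $\varepsilon>0$.
\item[\rm(c)] If $\kappa>4$, then $N^*\geq ne^{(\kappa-2\sqrt\kappa-\xi)y}$ for all $\varepsilon\in(0,\varepsilon_0]$. This remains true if the reference state is required to satisfy (\ref{rule}).
\end{itemize}
\end{thm}
\begin{proof}
All limits are taken as $n,y\to\infty$.

(a) In Theorem \ref{thm-upper}(d) we have $\ln\beta=-(1-\kappa/4-o(1))y$, so eventually $\beta\leq1/e$.

(b) This follows from Theorem \ref{thm-upper}(c) and (\ref{Gamma-lim}), since $1/\gamma+2/y\to1$ and $\delta x\to0$.

(c) Let $\alpha:=\kappa^{-1/2}<1/2$ and $\alpha'\in(\alpha,1)$. Apply Proposition \ref{prop-one} with $\ell=\lfloor\alpha n\rfloor$ and $m=\lfloor\alpha'n\rfloor$. Then $r\to1-1/(\kappa\alpha)=1-\alpha$, and
\[
\varepsilon_1\to\min\{(1-\alpha)(1-\alpha/\alpha'),\,1-2\alpha\}>0,\qquad \frac1y\ln\frac{N_1}n\to\kappa(1-\alpha)(1-\alpha')-1.
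\]
As $\alpha'\downarrow\alpha$, the last expression tends to $\kappa(1-\alpha)^2-1=\kappa-2\sqrt\kappa$. Fix $\alpha'$ for which it exceeds $\kappa-2\sqrt\kappa-\xi$, and let $\varepsilon_0$ be half the limit of $\varepsilon_1$.
\end{proof}

\begin{rem}\label{rem-one}
(a) Take $n=100$, $\theta=1$, $\gamma=0.9$, $\ell=15$ and $m=30$. Then $r=1-(\ln30)/15\approx0.773$, $\varepsilon_1>0.36$ and $N_1>10^{23}$. For small $\zeta>0$ and every $N$ between $100$ and $10^{23}$, no output of Algorithm \ref{algo} with $\varepsilon=1/3$ is a $1/3$-saddle point, although the costs lie in $[0,1]$.

(b) Damping and asynchronous updates do not help in Example \ref{ex-one}. Let $h_0={\bf 1}_{\{1\}}$. At step $t$, at any chosen states other than $1$, replace $h_t(i)$ by a convex combination of $h_t(i)$ and $e^{-\theta\rho}\LL h_t(i)$, where $\rho\geq\rho^*$ may depend on $t$. By induction, $h_t\leq U_t^{\rho^*}$. So $h_N(j_0)<1=h_N(1)$ for $N<N_1$, and $h_N$ has the same bad selector.

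(c) With the parameters in the proof of Theorem \ref{thm-four}(c), the game $G_0$ has $\bar v=\ell/n$ in Corollary \ref{cor-value}. Hence $\rho^*-\bar v\geq r-\ell/n\to1-2/\sqrt\kappa$, which matches that corollary. The transition at $\kappa=4$ therefore also occurs in the value of the game.
\end{rem}

We now keep $\theta$ and $\gamma$ fixed and let $n$ grow. In the second example, each leg of a round trip from the reference state takes almost $n$ steps.

\begin{exm}\label{ex-two}
Fix $\theta>0$ and $\gamma<1/2$. Choose $\alpha\in(0,1/4)$ and $q\in(0,1/2]$ such that $\underline\lambda:=e^\theta(1-q)>1$, and choose $R\geq4$. Put
\[
\ell:=\lceil(1-\alpha)n\rceil,\qquad K:=\Big\lfloor\frac{\ell\ln\underline\lambda}{\ln(32R)}\Big\rfloor,\qquad d:=n-\ell-K-1,\qquad p_k:=\frac{R^{1-k}}{16}.
\]
Since $K/n\leq\theta/\ln(32R)$, for every sufficiently large $R$ and then all large $n$ we have
\begin{equation}\label{par}
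K\geq2,\qquad\frac{\alpha n}2\leq d<\ell,\qquad\frac{4K}{qd}\leq\frac12-\gamma,\qquad\underline\lambda^{-\ell}\leq(32R)^{-K}\leq p_K.
\end{equation}
The states are $i_*$, $u_1,\dots,u_K$, and those of $\ell$ successive layers. Exactly $d$ layers have two states, and the others have one. The first layer is a single state, denoted by $u_{K+1}$. Let $c_0=1$ on $u_1,\dots,u_K$ and $c_0=0$ elsewhere, and let $D=\{u_2,\dots,u_K\}$. The transitions are as follows.
\begin{itemize}
\item From $i_*$ the chain moves to the first layer. From each layer but the last, it moves to a uniformly chosen state of the next layer. From the last layer it moves to $i_*$ or $u_1$, with probability $1/2$ each.
\item From $u_1$ it moves to $u_2$ with probability $q$, and otherwise stays put.
\item Under $P_0$, from $u_k\in D$ it moves to $u_1$ with probability $p_k$, and otherwise to $u_{k+1}$.
\item Under $P_1$, from $u_k\in D$ it moves to $u_k^+$ with probability $q$, and otherwise stays put. Here $u_k^+:=u_{k+1}$ for $k<K$, and $u_K^+:=i_*$.
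\end{itemize}
\end{exm}

\begin{prop}\label{prop-two}
In Example \ref{ex-two}, fix $\alpha,q,R$ so that (\ref{par}) holds for large $n$, and let $0<\varepsilon<\min\{1,q/(32R\theta)\}$. For all large $n$, we have $G_\zeta\in\GG(n,\theta,\gamma)$, and the conclusions of Lemma \ref{lem-decoy} hold with $I=\{N:n^3\leq N\leq R^{2K-1}\}$.
\end{prop}
\begin{proof}
{\bf Step 1:} We bound the irreducibility coefficient. Split a sojourn in $\{u_1,\dots,u_K\}$ into attempts, each ending with an exit from this set or a jump from $D$ to $u_1$. Under any policies, an attempt has conditional expected length at most $K/q$. It ends in a jump with conditional probability at most $\sum_{k\geq2}p_k\leq1/2$. So a sojourn has expected length at most $2K/q$. A sojourn that starts at $u_1$ visits all of $u_1,\dots,u_K$.

Let $S$ and $S'$ be the lengths of the first two sojourns. If $j$ belongs to a layer, it is chosen with probability at least $1/2$ at the next entrance to that layer. Otherwise, the next move out of the last layer leads towards $j$ with probability $1/2$. In both cases, $\tau_j\leq\ell+1+S+S'$ with probability at least $1/2$, from any initial state. By Markov's inequality and (\ref{par}),
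\[
\PP(\tau_j\leq n)\geq\frac12-\PP(S+S'>d)\geq\frac12-\frac{4K}{qd}\geq\gamma.
\]

{\bf Step 2:} We show that
\begin{equation}\label{radii}
1-q+\frac q{16R}\leq e^{\theta(\rho_0-1)}\leq1-q+\frac q{4R},\qquad e^{\theta(\rho_1-1)}\leq1-q+\frac q{32R}.
\end{equation}
The Perron root $\nu\leq1$ of the restriction of $P_0$ to $\{u_1,u_2\}$ satisfies $\nu=1-q+qp_2/\nu\geq1-q+qp_2$. This gives the lower bound.

For each upper bound, let $\lambda\geq\underline\lambda$ be $e^\theta$ times its right-hand side. It suffices to find $h>0$ with $W_lh\leq\lambda h$. In both cases let $h=\lambda^{k-\ell-1}$ on the $k$th layer, and set
\begin{align*}
&h(i_*)=h(u_1)=1,\quad h(u_k)=4p_k\ \ (2\leq k\leq K)&&\text{for }W_0,\\
&h(i_*)=(32R)^{-K},\quad h(u_k)=(32R)^{1-k}\ \ (1\leq k\leq K)&&\text{for }W_1.
\end{align*}
The required inequality holds on the layers because $h(i_*),h(u_1)\leq1$, and at $i_*$ by (\ref{par}). It is an equality at $u_1$, and for $W_1$ also on $D$. For $W_0$ and $u_k\in D$, we have $h(u_{k+1})\leq p_k$ by $R\geq4$ and (\ref{par}), so $W_0h(u_k)\leq2e^\theta p_k\leq\lambda h(u_k)$. This proves (\ref{radii}), and hence $\rho_0-\rho_1\geq q/(32R\theta)>\varepsilon$.

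In the remaining steps we verify (\ref{decoy}). Fix $N\in I$ and $\rho\in[\rho_0,\rho_0+\varepsilon/(2N)]$. Write $U_t=U_t^\rho$ for the iterates of $G_0$, and put $z:=e^{\theta(1-\rho)}$. By (\ref{radii}), $z\leq2$.

{\bf Step 3:} We show that
\begin{equation}\label{ratio}
U_N(u_k)\leq2R\,U_N(u_k^+)\qquad\forall u_k\in D.
\end{equation}
For $k<K$, we have $U_N(u_{k+1})\geq zp_{k+1}U_{N-1}(u_1)$. Therefore
\[
U_N(u_k)\leq zp_kU_{N-1}(u_1)+zU_{N-1}(u_{k+1})\leq(R+2)U_N(u_{k+1}).
\]
For $k=K$, note that $U_N(u_1)$ is the total $e^{-\theta\rho}W_0$-weight of the paths from $u_1$ that end on first reaching $i_*$, within $N$ steps. Cut each path at its last visit to $u_1$. The diagonal entries of every power of $e^{-\theta\rho}W_0$ are at most one, since its spectral radius is at most one. The paths from $u_1$ to $i_*$ that do not return to $u_1$ have total weight at most $z^K\underline\lambda^{-\ell}\leq R^{-K}$. Hence $U_N(u_1)\leq NR^{-K}\leq R^{K-1}$. Also, $U_N(u_{K+1})\leq\underline\lambda^{-\ell}\max\{1,U_N(u_1)\}\leq p_KR^{K-1}$. It follows that
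\[
U_N(u_K)\leq z\big(p_KU_N(u_1)+U_N(u_{K+1})\big)\leq4p_KR^{K-1}=\tfrac14<U_N(i_*).
\]

{\bf Step 4:} We show that one more iteration changes $U_N$ very little. For $t\geq n$, put $\omega_t:=\max_i\ln(U_{t+1}(i)/U_t(i))\geq0$. This sequence is nonincreasing, by monotonicity and homogeneity. By (\ref{U-basic}), (\ref{rate}) and (\ref{s-crude}), we have $\gamma^2e^{-3x}h^*\leq U_n\leq U_{N+1}\leq h^*$. Therefore
\[
(N+1-n)\omega_N\leq\sum_{t=n}^N\omega_t\leq\sum_{i\in E}\ln\frac{U_{N+1}(i)}{U_n(i)}\leq n(3\theta n-2\ln\gamma).
\]
Since $N\geq n^3$, we get $\omega_N=O(1/n)$, uniformly in $N$ and $\rho$.

Now let $u_k\in D$. On the one hand, $zP_0U_N(u_k)=U_{N+1}(u_k)\leq e^{\omega_N}U_N(u_k)$. On the other hand, (\ref{ratio}) and (\ref{radii}) give
\[
zP_1U_N(u_k)\geq z\Big(1-q+\frac q{2R}\Big)U_N(u_k)\geq e^{-\theta/N}\Big(1+\frac q{4R}\Big)U_N(u_k).
\]
As $q$ and $R$ are fixed and $U_N(u_k)>0$, (\ref{decoy}) holds for all large $n$.
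\end{proof}

\begin{thm}\label{thm-two}
Fix $\theta>0$ and $\gamma\in(0,1)$. Let $\underline\chi(\varepsilon)$ and $\overline\chi(\varepsilon)$ be the lower and upper limits of $(\theta n)^{-1}\ln N^*(n,\theta,\gamma,\varepsilon)$ as $n\to\infty$.
\begin{itemize}
\item[\rm(a)] For every $\varepsilon\in(0,1)$, we have $1\leq\underline\chi(\varepsilon)\leq\overline\chi(\varepsilon)\leq\min\{2,1/\gamma\}$. The lower bound remains true if the reference state is required to satisfy (\ref{rule}).
\item[\rm(b)] If $\gamma<1/2$, then $\lim_{\varepsilon\downarrow0}\underline\chi(\varepsilon)=\lim_{\varepsilon\downarrow0}\overline\chi(\varepsilon)=2$.
\end{itemize}
\end{thm}
\begin{proof}
(a) The upper bound follows from Theorem \ref{thm-upper}(a) and (b). For the lower bound, apply Proposition \ref{prop-one} with $\ell=\lceil n^{1/3}\rceil$ and $m=\lceil n^{2/3}\rceil$. Then $r\to1$, $\varepsilon_1\to1$ and $(\theta n)^{-1}\ln N_1\to1$.

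(b) Let $\alpha,q,R$ and $\varepsilon$ be as in Proposition \ref{prop-two}. For large $n$, part (a) gives $N^*\geq n^3$, and Proposition \ref{prop-two} then gives $N^*>R^{2K-1}$. Hence, for all small $\varepsilon$,
\[
\underline\chi(\varepsilon)\geq2(1-\alpha)\Big(1+\frac{\ln(1-q)}\theta\Big)\frac{\ln R}{\ln(32R)}.
\]
The right-hand side is arbitrarily close to $2$ when $\alpha$ and $q$ are small and $R$ is then taken large. Together with (a), this proves (b).
\end{proof}

\begin{rem}
Theorem \ref{thm-two} shows that the exponent $2x$ in Theorem \ref{thm-upper}(a) is optimal for $\gamma<1/2$ and is not optimal for $\gamma>1/2$. Part (b) uses the freedom to choose any reference state, as in \cite[Theorem 4.1]{CGGZ}. We have not determined the exact exponent for fixed $\gamma\geq1/2$, nor for fixed $\gamma<1/2$ under the rule (\ref{rule}).
\end{rem}

\end{document}
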